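# Reasoning with Topological and Directional Information about Solids of Bounded Genus Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological and directional constraints can be solved together when the variables range over arbitrary plane regions. Physical objects, however, are three-dimensional, come in one piece, and usually have few tunnels.

This paper shows that the joint satisfaction problem is undecidable for such objects. For every $g\ge 0$ we give a fixed network of *west*, *south* and *below* constraints on at most $8g+9$ variables. No algorithm decides whether a given satisfiable RCC8 network can be satisfied together with it by connected polyhedra in $\mathbb R^3$ with at most $g$ tunnels. Only containment and disconnection are needed on the topological side. When tunnels are excluded, the directions can be eliminated. RCC8 alone is undecidable over simply connected regions of $\mathbb R^3$, and over regions homeomorphic to a closed ball in $\mathbb R^d$ for every $d\ge 3$. The three-dimensional proofs encode Hilbert's tenth problem in linking numbers.

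## 1 Introduction

Qualitative spatial reasoning describes a scene by relations between its objects instead of coordinates. Two kinds of relations are used most often. Topological relations, formalized in the RCC8 algebra [22], say that one object is inside another or away from it. Directional relations say that one object is west of, south of, or below another. The *joint satisfaction problem* (JSP) asks whether a topological and a directional description fit the same scene.

Li and Cohn [17] studied this problem for bounded plane regions, with directions read off minimum bounding rectangles. They showed that the algorithm BIPATH-CONSISTENCY [10] is incomplete, but that for large subclasses it separates the JSP into a topological and a directional problem. The full problem was later placed in NP [5]. These results use the freedom to build a region out of many scattered pieces.

The objects in a building or a machine do not have this freedom. Each is a solid in one piece, typically with few tunnels or none. The known results suggest that this causes little trouble in three dimensions. Sistla, Yu and Haddad [29, 28] gave a sound and complete rule system for *inside*, *outside*, *overlaps* and the cardinal directions over connected three-dimensional objects. Renz [23] showed that every satisfiable RCC8 network has a solution by connected regions of $\mathbb R^3$. Even over regions homeomorphic to a disk in the plane, where there is much less room, RCC8 is in NP [27].

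This paper proves that any bound on the number of tunnels makes the three-dimensional problem undecidable. Fix $g\ge0$, and let the variables range over connected polyhedra with at most $g$ tunnels. We show (Theorem 6.1) that the JSP is undecidable even if the directional network is fixed and the topological network is known to be satisfiable. Moreover, every instance in the reduction is satisfiable when $g+1$ tunnels are allowed. It follows that no effective rule system is sound and complete for these objects, already for the vocabulary of Sistla et al.

The reason is an interaction that arbitrary regions do not show. A ring of overlapping solids contains a closed curve, and two disjoint curves have an integer linking number. Containment in a solid without spare tunnels imposes linear and quadratic equations on these integers. The equations are homogeneous, so they always have the zero solution. Sixteen directional constraints set one linking number to $1$, and the system becomes an arbitrary Diophantine problem.

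We then show that, for $g=0$, the sixteen constraints can be simulated topologically. Hence RCC8 itself is undecidable over polyhedral balls, over topological balls, and over simply connected regions of $\mathbb R^3$ (Theorem 7.1). A separate argument treats balls of every higher dimension (Theorem 7.2). So the decidability of RCC8 over disks has no analogue for balls in any dimension above two.

Section 2 fixes the calculi and the universes. Section 3 shows how directions determine a linking number. Section 4 translates two-dimensional complexes into RCC8 networks, and Section 5 encodes equations in such complexes. Section 6 proves the theorem on the JSP. Section 7 removes the directions and treats higher dimensions. Related work and open questions are in Sections 8 and 9. Three topological proofs are deferred to the appendices.

## 2 Qualitative Calculi over Solids

### 2.1 Topological and Directional Relations

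A *region* is a nonempty bounded regular closed subset of $\mathbb R^d$. Unless stated otherwise, $d=3$. We write $a^\circ$ for the interior of $a$. Of the eight basic RCC8 relations we need only two:
$$a\,\mathbf{NTPP}\,b \iff a\subseteq b^\circ,\qquad a\,\mathbf{DC}\,b\iff a\cap b=\varnothing .$$

For $k\in\{1,2,3\}$ and compact sets $a,b$, write $a\prec_k b$ if every point of $a$ has a smaller $k$-th coordinate than every point of $b$. These relations (*west*, *south*, *below*) and their converses are the *cardinal directions*.

More generally, a *basic block relation* prescribes one basic interval relation [1] on each axis for the bounding boxes of two regions [2]. This is the three-dimensional form of the Extended Rectangle Algebra of [17]. Each cardinal direction is a union of basic block relations.

A *network* is a finite set of constraints. It is *basic* if it gives a basic relation for every pair of variables. A *universe* is a class $U$ of regions, and a network is *satisfiable over* $U$ if it has a solution with all values in $U$. We write $\mathcal N_{top}\uplus\mathcal N_{dir}$ for the joint network formed by a topological and a directional network.

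### 2.2 Universes of Solids

We abbreviate "piecewise linear" to PL. A *simple solid* is a polyhedron in $\mathbb R^d$ that is PL homeomorphic to the $d$-cube. A *handlebody of genus $g$* is a regular neighbourhood in $\mathbb R^3$ of a finite connected PL graph with first Betti number $g$. Thus it is a simple solid with $g$ handles attached.

**Definition 2.1.** A region $a\subset\mathbb R^3$ has *at most $g$ tunnels* if it is path-connected and $H_1(a;\mathbb Z)$ can be generated by $g$ elements. A universe has *genus $g$* if it contains all handlebodies of genus at most $g$, and each of its members has at most $g$ tunnels.

The connected polyhedral regions with at most $g$ tunnels form a universe of genus $g$. The simple solids, the regions homeomorphic to a closed ball, and the simply connected regions are three universes of genus $0$. Simple connectedness includes path-connectedness.

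### 2.3 Facts from Topology

We use the following standard facts; see [26] for (T1) and (T2), and [30] for (T3). Homology has integer coefficients, and $S^3=\mathbb R^3\cup\{\infty\}$.

- **(T1)** A compact polyhedron $X\subset\mathbb R^d$ has arbitrarily small regular neighbourhoods. They are simple solids if $X$ is collapsible, for example a PL ball of any dimension. They are handlebodies of genus $g$ if $d=3$ and $X$ collapses to a connected graph with first Betti number $g$.
- **(T2)** A map from a finite complex to $\mathbb R^3$ can be approximated by PL maps that are injective on the 1-skeleton. Homotopic PL knots in an open set $V\subseteq\mathbb R^3$ are related by finitely many ambient PL isotopies and crossing changes in $V$. In an open subset of $\mathbb R^d$ with $d\ge4$, ambient isotopies suffice.
- **(T3)** If $X\subset S^3$ is nonempty, compact and connected, then $H_2(S^3\setminus X)=0$, by Alexander duality.

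All our solutions are obtained by thickening polyhedra.

**Lemma 2.1.** *Consider a network of $\mathbf{NTPP}$, $\mathbf{DC}$ and cardinal direction constraints whose $\mathbf{NTPP}$ constraints form no directed cycle. Suppose that each variable $x$ has a nonempty compact polyhedron $P_x$, called its core. Suppose that the cores satisfy the network when $\mathbf{NTPP}$ is read as $\subseteq$. Then the network has a solution in which each $x$ is a regular neighbourhood of $P_x$.*

*Proof.* For some $\eta>0$, the $\eta$-neighbourhoods of the cores still satisfy the disjointness and directional constraints. Order the variables so that $y$ precedes $x$ whenever $x\,\mathbf{NTPP}\,y$ is a constraint. When $x$ is reached, $P_x$ lies in the interior of the value of each such $y$. Choose a regular neighbourhood of $P_x$ inside these interiors and within distance $\eta$ of $P_x$. □

## 3 Interaction between Directions and Linking Numbers

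Let $\gamma,\delta$ be continuous loops in $\mathbb R^3$ with disjoint images. Their *linking number* $\operatorname{lk}(\gamma,\delta)$ is the degree of the Gauss map
$$S^1\times S^1\to S^2,\qquad (s,t)\mapsto\frac{\gamma(s)-\delta(t)}{|\gamma(s)-\delta(t)|}.$$
We recall its properties [24].

- It is symmetric, and invariant under homotopies that keep the two loops disjoint. It vanishes if a plane separates them.
- The map $\operatorname{lk}(\cdot,\delta)$ is a homomorphism $H_1(S^3\setminus\delta)\to\mathbb Z$. Linking numbers are preserved by rotations of $S^3$.
- If $\delta$ is a PL unknot and $\operatorname{lk}(\gamma,\delta)=0$, then $\gamma$ is null-homotopic in $\mathbb R^3\setminus\delta$.

Let $h$ and $h'$ be the boundaries of the squares
$$[-2,2]\times[-2,2]\times\{0\}\qquad\text{and}\qquad[0,4]\times\{0\}\times[-2,2].$$
They are at distance $2$ and form a Hopf link. We orient them so that $\operatorname{lk}(h,h')=1$. A side of $h$ and a side of $h'$ are disjoint products of intervals, so some cardinal direction holds between them. Fix one for each of the sixteen pairs of sides.

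**Definition 3.1.** Let $\mu,\nu$ be oriented 4-cycles, identified with $h$ and $h'$, and let each of their edges have a variable. To *pin* $(\mu,\nu)$ is to impose the sixteen fixed cardinal directions on these eight variables.

**Lemma 3.1.** *Suppose that regions $a_e$ satisfy the constraints pinning $(\mu,\nu)$. Let $f:\mu\sqcup\nu\to\mathbb R^3$ be continuous, with $f(e)\subseteq a_e$ for every edge $e$. Then $f\mu$ and $f\nu$ are disjoint, and $\operatorname{lk}(f\mu,f\nu)=1$.*

*Proof.* Let $f_0$ be the map that identifies $\mu,\nu$ with $h,h'$. For $s\in\mu$ and $t\in\nu$, there is a coordinate in which $f(s)-f(t)$ and $f_0(s)-f_0(t)$ are nonzero with the same sign. So the straight-line homotopy from $f$ to $f_0$ keeps the two loops disjoint. □

**Example 3.1.** Pin $(\mu,\nu)$, give each vertex a variable, and require it to be $\mathbf{NTPP}$ the variables of its two edges. Add a variable $z$ that contains the edge variables of $\mu$ and is $\mathbf{DC}$ from those of $\nu$.

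In a solution by path-connected regions there is a map $f$ as in Lemma 3.1. The loop $f\mu$ lies in the value of $z$ and links a loop outside it, so it is not null-homologous there. Thus a solid torus can serve as $z$, but a simple solid cannot. We will use this construction to use up all the tunnels of a region.

## 4 Describing Complexes by RCC8 Networks

### 4.1 Schemes and Their Networks

**Definition 4.1.** A *scheme* $S=(K,D)$ consists of a finite simplicial complex $K$ of dimension at most two and a set $D$ of pairs of disjoint simplices. A *drawing* of $S$ is a continuous map $f:K\to\mathbb R^3$ with $f(\sigma)\cap f(\sigma')=\varnothing$ for all $\{\sigma,\sigma'\}\in D$.

To *keep two disjoint subcomplexes apart* is to put in $D$ every pair consisting of a simplex of each. A drawing may have any intersections that $D$ does not forbid.

Cut every triangle of $K$ into a bigon and a triangle, along a new arc through its interior that joins two of its vertices. Call this arc the *chord*, and write $K'$ for the resulting cell complex.

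**Definition 4.2.** The network $\mathcal N(S)$ has a variable $x_\kappa$ for each cell $\kappa$ of $K'$, and the constraints

- $x_\kappa\,\mathbf{NTPP}\,x_\lambda$, if $\kappa$ is a proper face of $\lambda$;
- $x_\kappa\,\mathbf{DC}\,x_\lambda$, if $\kappa\subseteq\sigma$ and $\lambda\subseteq\sigma'$ for some $\{\sigma,\sigma'\}\in D$.

Let $\{a_\kappa\}$ be a solution of $\mathcal N(S)$ by path-connected regions. Choose a point in $a_v$ for each vertex $v$. For each 1-cell $e$, choose a path in $a_e$ between the points of its ends. This gives a map $f$ on the 1-skeleton of $K'$ with $f(\kappa)\subseteq a_\kappa$. We call $f$ a *trace* of the solution.

**Lemma 4.1.** *Every trace of a solution by simply connected regions extends to a drawing of $S$.*

*Proof.* For a 2-cell $\kappa$, the loop $f(\partial\kappa)$ lies in $a_\kappa$, so $f$ extends to a map $\kappa\to a_\kappa$. The $\mathbf{DC}$ constraints give the required disjointness. □

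### 4.2 From Drawings to Solids

The converse is harder. A triangle in a drawing may cross itself arbitrarily often, and its boundary need not lie in any ball near its image. Yet $\mathcal N(S)$ must be fixed before the drawing is known. The next theorem shows that one chord always suffices.

**Theorem 4.1.** *Let $V\subseteq\mathbb R^3$ be open, and let $\gamma\subset V$ be a PL knot that is null-homotopic in $V$. Let distinct points $p,q$ divide $\gamma$ into arcs $\gamma_1,\gamma_2$. Then there are a PL arc $\rho$ from $p$ to $q$ with $\rho\cap\gamma=\{p,q\}$, and simple solids $b_1,b_2\subset V$, such that $\gamma_1\cup\rho\subseteq b_1$ and $\gamma_2\cup\rho\subseteq b_2$.*

*Proof.* See Appendix A. □

**Lemma 4.2.** *Let $f$ be a drawing of $S$. Then $\mathcal N(S)$ has cores as in Lemma 2.1 that are points for vertices, arcs for 1-cells, and simple solids for 2-cells. The core of each edge $e$ of $K$ can be chosen arbitrarily close to $f(e)$.*

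*Proof.* Every map sufficiently close to a drawing is a drawing. By (T2) we may therefore assume that $f$ is PL and injective on the 1-skeleton of $K$. Choose $\eta>0$ so that the open $\eta$-neighbourhoods $V_\sigma$ of the sets $f(\sigma)$ are disjoint for all pairs in $D$.

For a vertex or edge of $K$, take its image as the core. For a triangle $\sigma$, the knot $f(\partial\sigma)$ is null-homotopic in $V_\sigma$. Apply Theorem 4.1, with $p,q$ the images of the ends of the chord. Use $\rho$ as the core of the chord, and $b_1,b_2$ as the cores of the two 2-cells.

The required inclusions hold by construction. Disjointness holds because every cell contained in a simplex $\sigma$ has its core in $V_\sigma$. □

Lemmas 2.1, 4.1 and 4.2 give the following.

**Corollary 4.1.** *A scheme $S$ has a drawing if and only if $\mathcal N(S)$ is satisfiable by simple solids, if and only if $\mathcal N(S)$ is satisfiable by simply connected regions.*

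## 5 Encoding Diophantine Equations

### 5.1 Equations as Conditions on a Matrix

A *system* $E$ is a finite set of equations in integer unknowns $\xi_0,\dots,\xi_n$, of the forms
$$\xi_i+\xi_j=\xi_k\quad(i,j,k\text{ distinct})\qquad\text{and}\qquad \xi_i\xi_j=\xi_0\xi_k .$$
We call $E$ *solvable* if it has an integer solution with $\xi_0=1$.

When $\xi_0=1$, the second form expresses multiplication, and with $j=0$ it expresses equality. By naming subterms, every polynomial equation with integer coefficients can be rewritten as a system. The Davis–Putnam–Robinson–Matiyasevich theorem [20] therefore shows that solvability of systems is complete for the recursively enumerable (r.e.) sets.

Let the index set $I$ consist of $0,\dots,n$ and two further indices $e',e''$ for each multiplicative equation $e$. Partition $I$ into the *blocks* $\{i\}$ and $\{e',e''\}$. For an integer vector $\xi$, let $M(\xi)$ be the block diagonal $I\times I$ matrix with entry $\xi_i$ in the block $\{i\}$, and with
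$$\begin{pmatrix}\xi_0&\xi_j\\ \xi_i&\xi_k\end{pmatrix}\tag{1}$$
in the block of the equation $\xi_i\xi_j=\xi_0\xi_k$.

Write $\mathbf 1_r$ for the unit vectors of $\mathbb Z^I$. Let $Z$ consist of the following pairs of vectors:

1. $(\mathbf 1_r,\mathbf 1_s)$, for $r,s$ in different blocks;
2. $(\mathbf 1_r+\mathbf 1_l,\ \mathbf 1_s-\mathbf 1_l)$, for each position $(r,s)$ of a block (1), where $\xi_l$ is the unknown in that position;
3. $(\mathbf 1_i+\mathbf 1_j+\mathbf 1_k,\ \mathbf 1_i+\mathbf 1_j-\mathbf 1_k)$, for each equation $\xi_i+\xi_j=\xi_k$.

**Lemma 5.1.** *An integer matrix $M$ equals $M(\xi)$ for some integer solution $\xi$ of $E$ if and only if*
$$u^{T}Mv=0\quad\text{for all }(u,v)\in Z,\tag{2}$$
$$M_{e'e'}M_{e''e''}-M_{e'e''}M_{e''e'}=0\quad\text{for all multiplicative }e.\tag{3}$$

*Proof.* Put $\xi_i=M_{ii}$. The pairs of the first kind say that $M$ is block diagonal. Given this, a pair of the second kind says that $M_{rs}=\xi_l$, so together they say that $M=M(\xi)$. The pairs of the third kind then state the additive equations, and (3) states the multiplicative ones. □

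### 5.2 The Scheme of a System

Let $A$ be a graph consisting of oriented cycles $\alpha_r$ $(r\in I)$ that share one base vertex and are otherwise disjoint. Let $B$ be a second such graph, disjoint from $A$, with cycles $\beta_r$. All cycles have length four, although the proofs in this section work equally for greater lengths. For $u\in\mathbb Z^I$, let $\alpha^u$ be the closed edge path $\prod_r\alpha_r^{u_r}$, with the factors in a fixed order. Define $\beta^v$ in the same way.

The scheme $S(E)=(K,D)$ is built from $A\sqcup B$ as follows.

- Keep $A$ apart from $B$.
- For each $(u,v)\in Z$, add a new cycle $C_{uv}$. Attach an annulus along $\beta^v$ and $C_{uv}$, and keep it apart from $A$. Attach a disk along $\alpha^u$, and keep it apart from $C_{uv}$.
- For each multiplicative equation $e$, attach a disk along $\alpha_{e'}\alpha_{e''}\alpha_{e'}^{-1}\alpha_{e''}^{-1}$. This creates a torus $T_e$. Keep $T_e$ apart from $B$.

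The disks and annuli are triangulated with a ring of new vertices along each attaching path, so that $K$ is simplicial. Note that no pair in $D$ consists of two triangles.

For a drawing or a trace $f$, define the *linking matrix* by
$$M^f_{rs}=\operatorname{lk}(f\alpha_r,f\beta_s).$$
By bilinearity, $\operatorname{lk}(f\alpha^u,f\beta^v)=u^TM^fv$.

**Lemma 5.2.** *The scheme $S(E)$ always has a drawing. If $E$ is solvable, it has a drawing that identifies $\alpha_0$ with $h$ and $\beta_0$ with $h'$.*

*Proof.* Draw $\beta_0$ as $h'$. Draw the other $\beta_r$ as polygons in a small ball around the base vertex that misses $h$, so that $B$ is embedded. Put the base vertex of $A$ at a corner of $h$. For each $s$, choose a PL loop $m_s$ in $\mathbb R^3\setminus f(B)$ that runs from this corner to a small meridian of $f\beta_s$, around it, and back. With suitable orientations, $\operatorname{lk}(m_s,f\beta_r)$ is $1$ for $r=s$ and $0$ otherwise.

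Suppose that $\xi$ is a solution with $\xi_0=1$. Draw $\alpha_0$ as $h$, and draw $\alpha_i$ as $m_i^{\xi_i}$ for $1\le i\le n$. For an equation $e$ of the form $\xi_i\xi_j=\xi_0\xi_k$, put $\ell=m_{e'}m_{e''}^{\xi_j}$. Draw $\alpha_{e'}$ as $\ell$ and $\alpha_{e''}$ as $\ell^{\xi_i}$. Then $M^f=M(\xi)$.

For the first assertion of the lemma, map all of $A$ to the corner instead, so that $M^f=0$. In both cases (2) holds. In both cases $f\alpha_{e'}$ and $f\alpha_{e''}$ commute in $\pi_1(\mathbb R^3\setminus f(B))$, so $f$ extends over each $T_e$ while missing $f(B)$.

Now let $(u,v)\in Z$. The set $f(A)$ is a polyhedron of dimension at most one. Perturb $f\beta^v$ in its complement to a PL knot whose vertical projection is a knot diagram, with no crossing in the projection of $f(A)$. Every diagram becomes a diagram of the unknot after suitable crossings are changed. Each change takes place near a vertical segment that misses $f(A)$. So $f\beta^v$ is homotopic in $\mathbb R^3\setminus f(A)$ to a PL unknot.

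Draw $C_{uv}$ as this unknot, and draw the annulus by the homotopy. Then
$$\operatorname{lk}(f\alpha^u,fC_{uv})=u^TM^fv=0 .$$
Hence $f\alpha^u$ is null-homotopic in the complement of $f(C_{uv})$, and a null-homotopy draws the disk. No other disjointness is required. □

### 5.3 Recovering a Solution of the System

The converse must also cover regions with tunnels. We isolate the property that it needs.

**Definition 5.1.** A trace $f$ of a solution $\{a_\kappa\}$ of $\mathcal N(S(E))$ is *clean* if, for every 2-cell $\kappa$,

- (a) the loop $f(\partial\kappa)$ is null-homologous in $a_\kappa$;
- (b) $\operatorname{lk}(\gamma,f\delta)=0$ for every loop $\gamma$ in $a_\kappa$ and every closed edge path $\delta$ of $K$ whose image misses $a_\kappa$.

If $H_1(a_\kappa)=0$ for every 2-cell, then every trace is clean.

**Lemma 5.3.** *If $f$ is a clean trace, then $M^f=M(\xi)$ for some integer solution $\xi$ of $E$.*

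*Proof.* We verify the conditions of Lemma 5.1.

Let $(u,v)\in Z$. With suitable orientations, the 1-cycle $\beta^v-C_{uv}$ is the sum of the boundaries of the 2-cells $\kappa$ of the annulus. Each such $a_\kappa$ misses $f(A)$, so (b) gives $\operatorname{lk}(f\alpha^u,f\partial\kappa)=0$. Hence
$$\operatorname{lk}(f\alpha^u,f\beta^v)=\operatorname{lk}(f\alpha^u,fC_{uv}).$$
Likewise, $\alpha^u$ is the sum of the boundaries of the 2-cells of the disk, and their regions miss $f(C_{uv})$. By (b), the right-hand side is zero. This proves (2).

Let $e$ be a multiplicative equation, and put $W=S^3\setminus f(B)$. Let $\kappa$ be a 2-cell of $T_e$. By (a), the loop $f(\partial\kappa)$ is a product of commutators in $\pi_1(a_\kappa)$. It therefore extends to a map $\Sigma_\kappa\to a_\kappa\subseteq W$, where $\Sigma_\kappa$ is a compact connected orientable surface with one boundary circle.

Replace each 2-cell $\kappa$ of $T_e$ by $\Sigma_\kappa$. We obtain a closed oriented surface $\Sigma$ and a map $F:\Sigma\to W$. The group $H_1(\Sigma)$ has a symplectic basis consisting of the pair $\alpha_{e'},\alpha_{e''}$ and of pairs of loops inside the surfaces $\Sigma_\kappa$.

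Let $\omega_s\in H^1(W)=\operatorname{Hom}(H_1(W),\mathbb Z)$ be the class $\operatorname{lk}(\cdot,f\beta_s)$. By (b), $F^*\omega_s$ vanishes on all loops inside the surfaces $\Sigma_\kappa$. The formula for the cup product on a surface therefore gives
$$\langle\omega_{e'}\smile\omega_{e''},\,F_*[\Sigma]\rangle=\pm\big(M^f_{e'e'}M^f_{e''e''}-M^f_{e'e''}M^f_{e''e'}\big).$$
Since $f(B)$ is compact and connected, $H_2(W)=0$ by (T3). So the left-hand side vanishes, which proves (3). □

## 6 Combining Topological and Directional Constraints

**Theorem 6.1.** *Let $g\ge0$. There is a network $\mathcal N^g_{dir}$ of cardinal direction constraints on at most $8g+9$ variables, and an algorithm that turns each system $E$ into a network $\mathcal N_{top}$ of $\mathbf{NTPP}$ and $\mathbf{DC}$ constraints, such that for every universe $U$ of genus $g$:*

1. *$\mathcal N_{top}$ and $\mathcal N^g_{dir}$ are independently satisfiable over $U$;*
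2. *$\mathcal N_{top}\uplus\mathcal N^g_{dir}$ is satisfiable by handlebodies of genus at most $g+1$;*
3. *$\mathcal N_{top}\uplus\mathcal N^g_{dir}$ is satisfiable over $U$ if and only if $E$ is solvable.*

*Proof.* **The networks.** Start with $\mathcal N(S(E))$. Add 4-cycles $\mu_i,\nu_i$ for $1\le i\le g$, with a variable for each of their vertices and edges. Add one further variable $w$. The network $\mathcal N_{top}$ consists of $\mathcal N(S(E))$ and the following constraints:

- each vertex variable of a new cycle is $\mathbf{NTPP}$ the variables of its two edges;
- $x_\lambda\,\mathbf{NTPP}\,w$ for each 1-cell $\lambda$ of $K'$;
- for each 2-cell $\kappa$ of $K'$ and each $i$, the edge variables of $\mu_i$ are $\mathbf{NTPP}$ $x_\kappa$, and the edge variables of $\nu_i$ are $\mathbf{DC}$ from $x_\kappa$.

The network $\mathcal N^g_{dir}$ consists of the following constraints:

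- the pair $(\alpha_0,\beta_0)$ and all pairs $(\mu_i,\nu_i)$ are pinned;
- $w$ is west of every edge variable of every $\mu_i$ and $\nu_i$;
- for $i<j$, every edge variable of $\mu_i$ or $\nu_i$ is west of every edge variable of $\mu_j$ or $\nu_j$.

This network involves at most $8(g+1)+1$ variables and does not depend on $E$.

**From a joint solution to a solution of $E$.** Take a joint solution over $U$. Take a trace $f$, and define it on the new cycles in the same way. Lemma 3.1 gives $\operatorname{lk}(f\mu_i,f\nu_i)=1$. For $i\ne j$, a plane separates $f\mu_i$ from $f\nu_j$, so their linking number is $0$.

Let $\kappa$ be a 2-cell. The region $a_\kappa$ contains all loops $f\mu_i$ and misses all loops $f\nu_j$. So the homomorphism
$$\Lambda:H_1(a_\kappa)\to\mathbb Z^g,\qquad \gamma\mapsto\big(\operatorname{lk}(\gamma,f\nu_j)\big)_{j=1}^g$$
maps the classes $[f\mu_i]$ to the standard basis. Since $a_\kappa$ has at most $g$ tunnels, there is a surjection $\mathbb Z^g\to H_1(a_\kappa)$. Its composite with $\Lambda$ is a surjective endomorphism of $\mathbb Z^g$, and hence is injective. Therefore $\Lambda$ is an isomorphism, and the classes $[f\mu_i]$ form a basis of $H_1(a_\kappa)$.

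The image of the 1-skeleton of $K'$ lies in the value of $w$. A plane thus separates it from all $f\mu_i$ and $f\nu_i$. It follows that $\Lambda(f\partial\kappa)=0$, which is condition (a). It also follows that, for $\delta$ as in condition (b), the homomorphism $\operatorname{lk}(\cdot,f\delta)$ vanishes on a basis of $H_1(a_\kappa)$. So $f$ is clean.

By Lemma 5.3, $M^f=M(\xi)$ for an integer solution $\xi$ of $E$. By Lemma 3.1, $\xi_0=\operatorname{lk}(f\alpha_0,f\beta_0)=1$. Hence $E$ is solvable.

**Extending cores.** Suppose that we have cores for $\mathcal N(S(E))$ that are points for vertices, arcs for 1-cells, and simple solids or PL circles for 2-cells. We extend them to cores for $\mathcal N_{top}$.

Take as the core of $w$ a cube containing all the given cores. Draw the pairs $(\mu_i,\nu_i)$ as translates of $(h,h')$, placed one after another to the east of this cube. Use their vertices and edges as cores.

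For each 2-cell $\kappa$, enlarge $P_\kappa$ by the $g$ squares $\mu_i$ and by $g$ disjoint PL arcs, one from $P_\kappa$ to each square. The arcs are to meet $P_\kappa$ and these squares only at their ends, and are to miss all cores that must be disjoint from $P_\kappa$. Such arcs exist. Indeed, the complement of $P_\kappa$ is connected, and all cores to be avoided have dimension at most one, because no pair in $D$ consists of two triangles. For the same reason, the enlargements for different 2-cells do not constrain each other.

The enlarged core collapses to a connected graph. Its first Betti number is $g$ if $P_\kappa$ was a simple solid, and $g+1$ if $P_\kappa$ was a circle. Lemma 2.1 and (T1) now give a solution of $\mathcal N_{top}$ by handlebodies of genus at most $g$, or at most $g+1$, respectively. If the cores of the edges of $\alpha_0,\beta_0$ are close enough to the sides of $h,h'$, they give a solution of the joint network.

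**Conclusion.** If $E$ is solvable, apply this construction to the cores obtained from Lemma 4.2 and the second assertion of Lemma 5.2. This completes the proof of item 3.

The first assertion of Lemma 5.2 shows in the same way that $\mathcal N_{top}$ is always satisfiable over $U$. The network $\mathcal N^g_{dir}$ is satisfied by a cube and thickened segments. This proves item 1.

For item 2, take a PL embedding of the 1-skeleton of $K'$ that identifies $\alpha_0,\beta_0$ with $h,h'$. Use the images of the vertices and 1-cells as their cores, and the image of $\partial\kappa$ as the core of each 2-cell $\kappa$. Cells lying in disjoint simplices then have disjoint cores, so the construction applies. □

**Corollary 6.1.** *Let $U$ be a universe of genus $g$, for some $g\ge0$.*

1. *The JSP over $U$ is undecidable, even for basic RCC8 networks and basic block networks.*
2. *The joint networks of $\mathbf{NTPP}$, $\mathbf{DC}$ and cardinal direction constraints that are unsatisfiable over $U$ do not form an r.e. set. Hence no effective rule system refutes exactly these networks. The same holds with inclusion in place of $\mathbf{NTPP}$.*

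*Proof.* A joint network is satisfiable if and only if one of its finitely many basic refinements is. An algorithm for basic networks would therefore decide solvability of systems. Item 2 holds because the unsolvable systems do not form an r.e. set. For its last claim, note that the passage from a joint solution to a solution of $E$ used $\mathbf{NTPP}$ only as inclusion. □

*Remark 6.1.* By item 2 of the theorem, every test that is sound for arbitrary regions accepts all our instances. This includes BIPATH-CONSISTENCY.

Approximation in the sense of [17, Section 7.2] does not help either. An approximate solution there satisfies the topological constraints and the interval relation *before* exactly. An approximate solution of a basic refinement of one of our instances is therefore an exact solution of the instance. So no algorithm that halts on all inputs distinguishes the basic joint networks that are satisfiable over $U$ from those with no approximate solution over $U$.

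## 7 Further Discussions

### 7.1 Without Directional Constraints

For $g=0$, the directions served only to set one linking number to $1$. We now obtain the value $\pm1$ from topological constraints. The idea is that a map of a solid cube which identifies only nearby points cannot multiply linking numbers.

Call a continuous map $f$ on a subset of $\mathbb R^d$ *fine* if $f(p)=f(q)$ implies $|p-q|<1$.

**Lemma 7.1.** *Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $f:X\to\mathbb R^d$ be fine.*

1. *There is a continuous $\varphi:\mathbb R^d\to\mathbb R^d$ with $|\varphi(f(p))-p|<1$ for all $p\in X$.*
2. *If $p\in X$ has distance at least $2$ from $\partial X$, then the Brouwer degree $\deg(f,X^\circ,f(p))$ is $\pm1$.*

*Proof.* See Appendix B. □

Fix a triangulation $L$ of $[-8,8]^3$ in which all simplices have diameter less than $1/2$, and in which $h$ and $h'$ are subcomplexes. Let $S_0$ be the scheme on the 2-skeleton of $L$ that keeps every two disjoint simplices apart. The inclusion into $\mathbb R^3$ is a drawing of $S_0$.

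**Lemma 7.2.** *Every drawing $f$ of $S_0$ satisfies $\operatorname{lk}(fh,fh')=\pm1$.*

*Proof.* See Appendix C. □

**Theorem 7.1.** *Let $U$ be a universe of simply connected regions in $\mathbb R^3$ that contains all simple solids. Then satisfiability over $U$ is undecidable for networks of $\mathbf{NTPP}$ and $\mathbf{DC}$ constraints, and also for basic RCC8 networks. Moreover, it is undecidable whether a given scheme has a drawing.*

*Proof.* Given $E$, build $S(E)$ with $\alpha_0$ and $\beta_0$ subdivided as $h$ and $h'$ are in $L$. Glue it to $S_0$ along these two cycles, and keep no further pairs apart. Call the resulting scheme $S^+(E)$.

Suppose that $E$ is solvable. The drawing from Lemma 5.2 and the inclusion of the 2-skeleton of $L$ agree on the two cycles. Together they form a drawing of $S^+(E)$. By Corollary 4.1, $\mathcal N(S^+(E))$ is satisfiable over $U$.

Conversely, let $f$ be a trace of a solution over $U$. It extends to a drawing by Lemma 4.1, so $\operatorname{lk}(f\alpha_0,f\beta_0)=\pm1$ by Lemma 7.2. Its restriction to the cells of $S(E)$ is clean, because the regions are simply connected. By Lemma 5.3, $E$ has an integer solution $\xi$ with $\xi_0=\pm1$. Each equation is homogeneous, so $-\xi$ is a solution too. Hence $E$ is solvable.

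This proves the first claim. The claim on basic networks follows by enumerating refinements, and the claim on drawings follows from Corollary 4.1. □

*Remark 7.1.* Over simple solids, or over regions homeomorphic to a closed 3-ball, the coarser calculus RCC5 is undecidable as well. Replace $\mathbf{NTPP}$ by proper inclusion, and $\mathbf{DC}$ by disjointness of interiors. A solution of $\mathcal N(S)$ satisfies the new network. Conversely, the interiors of the regions in a solution of the new network are simply connected, and the proof of Lemma 4.1 applied to them gives a drawing of $S$.

*Remark 7.2.* Over simple solids in $\mathbb R^3$, both RCC8 satisfiability and the JSP are r.e.-complete. Hardness was shown above. For membership, note that finitely many polyhedra are subcomplexes of one linearly embedded complex. Enumerate the finite complexes with marked subcomplexes, together with subdivisions certifying that the marked subcomplexes are PL 3-balls. For each of them, the existence of a linear embedding that satisfies the network is a first-order sentence over the reals, and so is decidable.

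### 7.2 Beyond Dimension Three

In higher dimensions, Lemma 7.1 allows a direct reduction from the word problem. We use two published results. There is a finitely presented group with undecidable word problem (Novikov and Boone; see [25]). Every compact two-dimensional polyhedron is homotopy equivalent to a compact polyhedron in $\mathbb R^4$ (Stallings; see [7]).

**Theorem 7.2.** *Let $d\ge4$, and let $U$ be a universe of contractible regions in $\mathbb R^d$ that contains all simple solids. Then satisfiability over $U$ is undecidable for networks of $\mathbf{NTPP}$ and $\mathbf{DC}$ constraints, and also for basic RCC8 networks.*

*Proof.* Fix a compact connected polyhedron $Y\subset\mathbb R^d$ with rational vertices whose fundamental group has undecidable word problem. Let $Y_r$ be its open $r$-neighbourhood. After scaling, $Y_3$ retracts onto $Y$. Fix a rational cube $Q\supset Y_3$.

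Given a word, represent it by an edge loop in $Y$. Perturb this loop by less than $1/2$ to a simple closed rational polygon $\gamma$. If the word is trivial, then $\gamma$ is null-homotopic in $Y_1$. If $\gamma$ is null-homotopic in $Y_3$, then the word is trivial.

Compute a rational triangulation of $Q$ with $\gamma$ as a subcomplex and with all simplices of diameter less than $1/2$. Call a simplex *far* if one of its vertices has distance at least $3/2$ from $Y$. Far simplices miss $Y_1$, and all other simplices lie in $Y_2$. The simplices in $\partial Q$ are far.

The network has a variable $x_\sigma$ for each simplex, and one more variable $z$. Its constraints are

- $x_\sigma\,\mathbf{NTPP}\,x_{\sigma'}$, if $\sigma$ is a proper face of $\sigma'$;
- $x_\sigma\,\mathbf{DC}\,x_{\sigma'}$, if $\sigma$ and $\sigma'$ are disjoint;
- $x_\sigma\,\mathbf{NTPP}\,z$, if $\sigma$ is an edge of $\gamma$;
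- $x_\sigma\,\mathbf{DC}\,z$, if $\sigma$ is far.

Suppose that the word is trivial. By (T2), $\gamma$ is ambient isotopic in $Y_1$ to the boundary of a small triangle. So it lies in a simple solid inside $Y_1$. Use this solid and the simplices as cores, and apply Lemma 2.1.

Conversely, take a solution over $U$, with values $a_\sigma$ for $x_\sigma$ and $b$ for $z$. The regions are contractible, so induction over the skeleta gives a map $f:Q\to\mathbb R^d$ with $f(\sigma)\subseteq a_\sigma$. Points with the same image lie in intersecting simplices, so $f$ is fine.

The connected set $b$ contains $f(\gamma)$ and misses $f(\partial Q)$. The points of $\gamma$ have distance at least $2$ from $\partial Q$. By Lemma 7.1, the degree of $f$ is $\pm1$ at the points of $f(\gamma)$, and hence at all points of $b$. So $b\subseteq f(Q)$. Since $b$ misses the images of the far simplices, $b\subseteq f(Y_2)$.

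With $\varphi$ as in Lemma 7.1, it follows that $\varphi(b)\subseteq Y_3$. As $b$ is contractible, $\varphi f\gamma$ is null-homotopic in $Y_3$. The straight-line homotopy from $\varphi f\gamma$ to $\gamma$ stays in $Y_3$. Hence the word is trivial.

The claim on basic networks follows as before. □

## 8 Related Work

The combination of RCC8 with projection-based directions was studied for arbitrary bounded plane regions by Li and Cohn [17]. Liu, Li and Renz [18] showed that the JSP for basic RCC8 and rectangle networks is in P. Cohn, Li, Liu and Renz [5] showed that the combinations with the Rectangle Algebra and the Cardinal Direction Calculus are in NP. The block algebra alone is treated in [2, 3]. The closest three-dimensional results are those of Sistla et al. [29, 28] and Renz [23]. They concern connected objects and put no bound on the tunnels.

Grigni, Papadias and Papadimitriou [11] related topological inference over plane disks to string graphs. The problem is NP-complete by the work of Kratochvíl [16] and of Schaefer, Sedgwick and Štefankovič [27]. Our drawings are the analogue, one dimension higher, of the weak realizations of graphs used in that work. Theorem 7.1 also contrasts with the decidability of embeddability of 2-complexes in $\mathbb R^3$ [21].

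The published undecidability results for region-based reasoning known to us use richer languages. Kontchakov et al. [15] use Boolean operations with connectedness predicates, and Lutz and Wolter [19] use modal operators. Our networks are conjunctions of binary constraints. Tancer and Tonkonog [31] proved that nerves of good covers in $\mathbb R^d$ cannot be recognized for $d\ge5$. That result is close in spirit to Theorem 7.2, but it constrains intersections of arbitrarily many sets.

Hilbert's tenth problem was used by Čadek et al. [4] for extension problems in homotopy theory. Filakovský, Wagner and Zhechev [9] proposed such a reduction for embeddability in high dimensions. Motivated by a gap in that argument, Karasev and Skopenkov [13] showed that the linking numbers forced by the standard intrinsic linking constructions can take any odd value. Lemmas 3.1 and 7.2 overcome the corresponding difficulty in our setting.

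The use of an unknot to turn a zero linking number into a singular disk also appears in [13]. The approximate inverse in Lemma 7.1 is a classical device for maps with small point preimages, which goes back to Eilenberg [8]. Theorem 4.1 is reminiscent of Kinoshita's construction of $\theta$-curves with prescribed constituent knots [14].

## 9 Conclusion and Future Work

We have shown that containment, disconnection and cardinal directions have an undecidable joint satisfaction problem over connected solids in $\mathbb R^3$ with at most $g$ tunnels, for every fixed $g$. This holds with a fixed directional network and a satisfiable topological network. Over regions homeomorphic to a closed ball, RCC8 alone is undecidable in every dimension from three on.

Two questions remain. First, for $g\ge1$ our proof needs directions to use up the tunnels, and we do not know whether RCC8 alone is decidable over handlebodies of genus at most $g$. Second, our solutions contain many partially overlapping regions. It would be useful to know whether the JSP over simple solids becomes decidable when any two objects must be nested or have disjoint interiors.

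## A Proof of Theorem 4.1

Call a triple $(\gamma,p,q)$ *good* if the required $\rho,b_1,b_2$ exist. PL homeomorphisms of $V$ preserve goodness. Any two distinct points of $\gamma$ can be moved to any other two by such a homeomorphism that maps $\gamma$ to itself: slide them along $\gamma$ inside a tubular neighbourhood. So goodness depends only on $\gamma$, and it is invariant under ambient isotopy of $V$.

The boundary of a small flat triangle in $V$ is good. Take a median as $\rho$, and a small cube around the triangle as both $b_1$ and $b_2$. By (T2), it remains to show that a crossing change preserves goodness.

A crossing change is given by a PL disk $\Delta\subset V$ that meets $\gamma$ exactly in an arc $s\subset\partial\Delta$ and in one interior point $x$ of $\Delta$. The new knot $\gamma'$ is obtained by replacing $s$ with the complementary arc $s'$ of $\partial\Delta$.

Suppose that $\gamma$ is good. We are free to choose the dividing points. Choose $p,q$ so that $x$ lies in the interior of $\gamma_1$ and $s$ lies in the interior of $\gamma_2$. Take $\rho,b_1,b_2$ for this choice. Then $p,q\notin\Delta$, and $\rho$ misses $s$ and $x$.

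We first arrange that $\rho$ misses $\Delta$. After a small PL homeomorphism supported away from $\gamma$, the arc $\rho$ meets $\Delta$ transversally in finitely many interior points. Join these points to the interior of $s'$ by disjoint PL arcs in $\Delta$ that miss $s$ and $x$. Push $\rho$ along each of these arcs and off the edge of $\Delta$. Each push is a PL homeomorphism supported in a small ball around the arc, and this ball misses $\gamma$. Apply all these homeomorphisms to $b_1$ and $b_2$ as well as to $\rho$. They fix $\gamma$, so the conclusion of the theorem still holds for $\gamma$, and now $\rho\cap\Delta=\varnothing$.

Let $\gamma_2'$ be obtained from $\gamma_2$ by replacing $s$ with $s'$. Since $\Delta\cap\gamma_2=s$, moving $\gamma_2$ across $\Delta$ is realized by a PL homeomorphism $\psi$ of $V$ supported in an arbitrarily small neighbourhood of $\Delta$. We choose this neighbourhood to miss $\rho$. Then $\psi(\gamma_2)=\gamma_2'$ and $\psi(\rho)=\rho$.

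We apply $\psi$ to $b_2$ only. This gives
$$\gamma_1\cup\rho\subseteq b_1,\qquad \gamma_2'\cup\rho\subseteq\psi(b_2).$$
Since $\gamma'=\gamma_1\cup\gamma_2'$ meets $\rho$ only in $p$ and $q$, it is good. □

## B Proof of Lemma 7.1

For $p\in X$, let
$$O_p=f(X)\setminus f\big(\{q\in X:|q-p|\ge1\}\big).$$
This set is open in $f(X)$, and it contains $f(p)$ because $f$ is fine. Choose a finite subcover $O_{p_1},\dots,O_{p_m}$ of $f(X)$ and a subordinate partition of unity $\theta_1,\dots,\theta_m$. Put $\varphi(y)=\sum_i\theta_i(y)p_i$.

If $\theta_i(f(q))>0$, then $|q-p_i|<1$. By convexity of the open unit ball, $|\varphi(f(q))-q|<1$. Extend $\varphi$ to $\mathbb R^d$ by Tietze's theorem. This proves item 1.

Let $p$ be as in item 2. The straight-line homotopy from $\varphi f$ to the identity never takes the value $p$ on $\partial X$. So $\deg(\varphi f,X^\circ,p)=1$. The product formula for the degree [6, §5] gives
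$$1=\sum_W\deg(f,X^\circ,W)\,\deg(\varphi,W,p),$$
where $W$ ranges over the bounded components of $\mathbb R^d\setminus f(\partial X)$.

Suppose that the term of $W$ is nonzero. The first factor shows that $W\subseteq f(X)$. The second then shows that $W$ contains a point $f(q)$ with $\varphi(f(q))=p$, so $|q-p|<1$. The open unit ball around $p$ has a connected image, and this image misses $f(\partial X)$ because $f$ is fine. Hence $W$ is the component that contains $f(p)$.

So there is only one nonzero term. The integer $\deg(f,X^\circ,f(p))$ therefore divides $1$. □

## C Proof of Lemma 7.2

We first recall a consequence of the sphere theorem: if $X\subset S^3$ is a nonempty connected compact polyhedron, then every component $V$ of $S^3\setminus X$ has $\pi_2(V)=0$. Otherwise the sphere theorem [12] gives a PL embedded sphere in $V$ that is not null-homotopic in $V$. By Alexander's theorem, this sphere bounds a ball on each side in $S^3$. One of the two balls misses the connected set $X$ and so lies in $V$, a contradiction.

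Put $Q=[-8,8]^3$ and $Q_0=[-6,6]^3$. A small perturbation does not change the linking number, so we may assume that $f$ is PL. We regard $f$ as a map into $S^3$. We extend it over the tetrahedra of $L$ that meet $Q_0$, one at a time, so that it stays PL and disjoint simplices keep disjoint images.

Let $\sigma$ be the next tetrahedron. It lies in $Q^\circ$, so $Q\setminus\sigma$ is connected. This set deformation retracts onto the subcomplex $L_\sigma$ of all simplices disjoint from $\sigma$, so $L_\sigma$ is connected. Let $F$ be the part of $L_\sigma$ on which $f$ is already defined. It contains the 1-skeleton of $L_\sigma$, so it is connected too.

The set $f(\partial\sigma)$ lies in one component $V$ of $S^3\setminus f(F)$. Since $\pi_2(V)=0$, the map $f|_{\partial\sigma}$ extends to a PL map $\sigma\to V$. This completes the step.

At the end, $f$ is defined on $Q_0$ and on the 2-skeleton of $L$. It is fine, because points with the same image lie in intersecting simplices. In particular, $f(Q_0)$ misses the image of a corner of $Q$. Compose $f$ with a rotation of $S^3$ that takes this image to $\infty$. This does not change $\operatorname{lk}(fh,fh')$, and it gives a fine map $f:Q_0\to\mathbb R^3$.

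Apply Lemma 7.1 to the ball of radius $2$ around the origin. It shows that the map
$$G:S^2\to S^2,\qquad G(u)=\frac{f(2u)-f(0)}{|f(2u)-f(0)|}$$
has degree $\pm1$.

Now deform each pair $(p,q)\in h\times h'$ through the pairs $(p-tq,\ q-tq)$, for $0\le t\le1$, to $(p-q,\,0)$. Then shrink the first point radially to $2(p-q)/|p-q|$. Throughout, both points stay in $Q_0$ at distance at least $2$ from each other, so their images under $f$ stay distinct. Hence the Gauss map of $(fh,fh')$ is homotopic to the Gauss map of $(h,h')$ followed by $G$. Therefore
$$\operatorname{lk}(fh,fh')=\deg G\cdot\operatorname{lk}(h,h')=\pm1.\qquad\square$$
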